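# Warmstarting the primal-dual column generation method after deep cuts

Claude

*Autonomous unpublished manuscript*

**Keywords:** interior point methods, warmstarting, column generation, deep cuts, iteratively reweighted least squares

## Abstract

We study warmstarts for a linear program with $m$ rows and $n$ columns after $k$ columns are appended. The starting iterate has barrier parameter $\mu_0$ and lies in the symmetric neighbourhood with parameter $\gamma$. For non-negative matrices, one step restores feasibility after violated cuts of any depth and keeps every complementarity product at or above $\gamma\mu_0/(k+1)$. Our bounds on the largest product and on the duality gap grow linearly with the violation. Under the hypotheses of Gondzio and González-Brevis, this step improves both of their neighbourhood constants and lowers their gap bound from $6(n+k)\mu_0/\gamma$ to $(n+\sqrt{\gamma n})\mu_0$.

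For arbitrary matrices, suppose that the cuts can be satisfied by changing each old slack by a bounded factor and that the new problem is strictly feasible. Then $O(m^{1/3}\log 2n)$ factorizations give a warmstart whose neighbourhood is independent of the conditioning of the data. If the same slack condition holds at the weighted centre that preserves the old products, then, for fixed $\gamma$, the original neighbourhood is recovered up to a factor $1\pm\varepsilon$ with $O(m^{1/3}\log^2((n+k)/\varepsilon))$ factorizations. Short-step methods can need $\Omega(\sqrt m)$ steps for this task. Each factorization comes with a convex problem in at most $k+1$ variables, which we assume to be solved exactly.

## 1 Introduction

Column generation solves a chain of linear programs, each obtained from the previous one by appending columns. An interior point method needs a new initial point for each of them. This point should be strictly feasible and well centred, and its duality gap should be small. The task is hardest when the new dual constraints, called cuts, are strongly violated.

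Yıldırım and Wright [20] and Gondzio and Grothey [14] bounded the data perturbations that a stored iterate can absorb when the dimensions stay fixed. Mitchell and Todd [17] and Gondzio [11] proposed restoration directions for problems that grow. Engau and Anjos [8] gave conditions under which a method that adds inequalities selectively is polynomial.

Gondzio and González-Brevis [12] proved the theorem from which this paper starts. They assume non-negative matrices, bounded variables and violations below a data-dependent multiple of $\mu_0$. Two auxiliary linear programs then yield a feasible point in an enlarged neighbourhood. The lower enlargement factor depends on singular values and tends to zero with $\mu_0$.

Goffin and Vial [10] restored feasibility after $k$ central cuts by solving a $k$-dimensional problem, and recovered the analytic centre in $O(k\log(k+1))$ Newton steps. Deep cuts are treated in [9] and by Oskoorouchi et al. [18]. To our knowledge, the one-step primal-dual guarantees in this line of work need the cuts to be satisfiable within the unit Dikin ellipsoid. We show below that the hypothesis of [12] has the same effect.

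Beyond that ellipsoid, the general tools have square-root complexity, up to logarithms. Dvurechensky and Nesterov [5] remove an excess $\Delta$ in a self-concordant function in about $\sqrt\Delta$ Newton steps. Lee and Sidford [16] solve a linear program with about $\sqrt m$ linear systems.

Cube-root bounds are known for other problems. They originate with Christiano et al. [3], and cover $\ell_\infty$ regression [7, 15] and quasi-self-concordant minimization [1, 2, 6]. These results do not apply directly here, because the slacks of the new cuts are not known to within any bounded factor.

We prove three results.

1. If a known combination of the rows is non-negative on the old columns and positive on the new ones, violated cuts of any depth are absorbed in one step, with lower factor $1/(k+1)$ (Theorem 4.7). Under the hypotheses of [12], all three bounds of that paper improve (Corollary 4.8).
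2. For arbitrary matrices and a strictly feasible new problem, it suffices that the cuts can be met by changing each old slack by a bounded factor. This condition is necessary for any warmstart that changes the slacks by a bounded factor. It allows cuts at a distance of order $\sqrt n$ in the Dikin norm. The cost is $O(m^{1/3}\log 2n)$ factorizations (Theorem 4.9).
3. If the new weighted centre itself satisfies this condition, the loss of centrality can be made arbitrarily small, still at cube-root cost (Theorem 4.10).

The counts exclude convex problems in at most $k+1$ variables, so they are most useful when $k$ is small.

Several ingredients are borrowed. The dual shift of Lemma 4.3 appears, for the all-ones direction, in a proof in [12]. The problem in Section 4.2 is that of [10] with a linear term added, and the primal direction is that of [11]. Algorithm 1 and its analysis adapt the reweighting scheme of Ene and Vladu [7] to a convex constraint set. The use of John weights follows [6, 15], and the outer loop of Algorithm 2 is close in spirit to the trust-region method of [6].

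Sections 2 and 3 fix the notation and state the theorem of [12]. Section 4 develops the strategy and proves the results. Section 5 gives lower bounds, and Section 6 concludes.

## 2 Primal-dual interior point methods

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and consider

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{2.1}$$

We write $e$ for the all-ones vector, $A_j$ for a column of $A$, and $X,S$ for the diagonal matrices of $x,s$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_\nu^2=\sum_j\nu_jv_j^2$.

A feasible point has duality gap $x^Ts$. Any two feasible points satisfy $(x-x')^T(s-s')=0$. For $\gamma\in(0,1)$, the symmetric neighbourhood $\mathcal N_s(\gamma)$ consists of the strictly feasible points with

$$\gamma\mu\le x_js_j\le\mu/\gamma\quad\text{for all }j,\qquad \mu=x^Ts/n.$$

If (2.1) is strictly feasible, each positive vector is the vector of products $x_js_j$ of exactly one strictly feasible point, called a weighted centre [19].

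The function $\psi(t)=t-1-\log t$ satisfies, for $t,t'>0$,

$$\psi(t)\ge\frac{(t-1)^2}{2(1+|t-1|)},\qquad \psi(tt')=\psi(t)+\psi(t')+(t-1)(t'-1).\tag{2.2}$$

## 3 Column generation

In the primal-dual column generation method [13], the pair (2.1) is a restricted master problem that is solved only approximately. An oracle supplies columns $\bar A\in\mathbb R^{m\times k}$ with costs $\bar c$, and the next primal problem is

$$\min\{c^Tx+\bar c^T\bar x:\ Ax+\bar A\bar x=b,\ x\ge0,\ \bar x\ge0\}.\tag{3.1}$$

Its dual slacks are $s(y)=c-A^Ty$ and $\bar s(y)=\bar c-\bar A^Ty$.

Fix a stored iterate $(x^0,y^0,s^0)\in\mathcal N_s(\gamma)$ with gap $n\mu_0$, and put $r=\bar s(y^0)$. As in [12], let $\overline{\mathcal N}_s(\gamma,\delta_l,\delta_u)$ be the set of strictly feasible primal-dual points of (3.1) whose $n+k$ products all lie in $[\delta_l\gamma\mu_0,\ \delta_u\mu_0/\gamma]$.

Theorems 4.7 and 4.8 of [12], in the numbering of the technical report, assume in particular that

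$$A,\bar A\ge0,\qquad \|(x^0,s^0)\|_\infty\le U,\quad U>1,\qquad 0<-r_j\le\frac{\gamma\mu_0\bar A_{\min}}{\sqrt m\,U\sigma_{\max}}\ \text{ for all }j.\tag{3.2}$$

Here $\bar A_{\min}$ is the least positive entry of $\bar A$, and $\sigma_{\max}$ is the larger of the spectral norms of $A$ and $\bar A$. We take (3.2) to include $\bar A_j\ne0$, since a zero column with $r_j<0$ makes the dual infeasible. The conclusion of [12] is a point of $\overline{\mathcal N}_s(\gamma,\delta_l,\delta_u)$ with gap at most $6(n+k)\mu_0/\gamma$, where

$$\delta_u=6,\qquad \delta_l=\frac{\mathcal C}{\mathcal C+\max\{\mu_0,1/\mu_0\}},\qquad \mathcal C=\frac{\gamma\,\sigma_{\min}(A)\bar A_{\min}}{\sqrt{km}\,U^2\sigma_{\max}^2}.\tag{3.3}$$

## 4 Warmstarting strategy

We first move the dual point until it satisfies the cuts. We then choose the new primal variables and the new slacks together. Our standing assumptions are:

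**(A.1)** $A$ has rank $m$ and $(x^0,y^0,s^0)\in\mathcal N_s(\gamma)$.

**(A.2)** Some $y$ satisfies $\bar s(y)>0$.

Without (A.2), no strictly feasible warmstart exists. Let $q(y)=(S^0)^{-1}s(y)$ denote the old slacks relative to their stored values.

**Definition 4.1** *The cuts have* depth at most $\kappa$ *if some $y$ satisfies $\bar s(y)\ge0$ and $q(y)\in[1/\kappa,\kappa]^n$. Their* Dikin distance *is $\rho=\min\{\|q(y)-e\|:\bar s(y)\ge0\}$.*

**Definition 4.2** *A vector $\nu>0$ is* admissible *if $\|v\|_\infty\le\|v\|_\nu$ for every $v$ in the range of $(S^0)^{-1}A^T$.*

We measure work in *rounds*. A round consists of one factorization of a matrix $A\Theta A^T$ with $\Theta$ positive and diagonal, $O(k)$ backsolves, and the exact solution of one convex problem with at most $k+1$ variables and $O(k^2)$ data.

The vector $e$ is admissible. A second choice comes from the approximation of the John ellipsoid by Cohen, Cousins, Lee and Yang [4]. For $B\in\mathbb R^{m\times n}$ of rank $m$, their method gives, after rescaling, a vector $\tau\ge0$ with

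$$e^T\tau\le2m,\qquad B_j^T\big(B\,\mathrm{diag}(\tau)B^T\big)^{-1}B_j\le1\quad\text{for all }j.$$

It uses $O(\log2n)$ factorizations with $n$ backsolves each, which we also count as rounds. Fix such a $\tau$ for $B=A(S^0)^{-1}$. By the Cauchy–Schwarz inequality, every positive $\nu\ge\tau$ is admissible.

### 4.1 Dual feasibility

Many master problems come with a vector $d$ such that

$$A^Td\ge0,\qquad \bar A^Td>0.\tag{4.1}$$

For non-negative matrices with non-zero new columns, take $d=e$. For a Dantzig–Wolfe master whose new columns are extreme points, take the indicator of the convexity rows. The other rows may then have arbitrary signs.

**Lemma 4.3** *Assume (4.1) and $r\le0$, and define*

$$\theta=\max_j\frac{-r_j}{\bar A_j^Td},\qquad \beta=1+\theta\max_j\frac{A_j^Td}{s^0_j},\qquad y'=y^0-\theta d.\tag{4.2}$$

*Then (A.2) holds, $\bar s(y')\ge0$, $q(y')\in[1,\beta]^n$ and $(x^0)^Ts(y')=n\mu_0+\theta b^Td$.*

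**Proof.** We have $s(y')=s^0+\theta A^Td$, $\bar s(y')=r+\theta\bar A^Td$ and $Ax^0=b$. These give the last three claims. The point $y'-d$ verifies (A.2). □

For arbitrary matrices we use reweighted least squares. Fix $\kappa\ge2$, and put

$$l=\frac{\kappa-\kappa^{-1}}2,\qquad z(y)=\frac1l\Big(q(y)-\frac{\kappa+\kappa^{-1}}2e\Big),\qquad \chi=\frac1{3\kappa^2}.$$

Then $3\kappa/8\le l\le\kappa/2$, and $\|z(y)\|_\infty\le1$ is equivalent to $q(y)\in[1/\kappa,\kappa]^n$.

---

**Algorithm 1** Dual restoration

**Step 1:** Input a closed convex set $Y\subseteq\mathbb R^m$, a point $\hat y$ and an admissible $\nu$. Set $\lambda=0\in\mathbb R^n$ and $i=1$.

**Step 2:** Let $y^i$ minimize over $Y$ the function
$$Q_\lambda(y)=\|z(y)-z(\hat y)\|_\nu^2+\sum_j\lambda_jz_j(y)^2.$$
Put $\zeta^i_j=|z_j(y^i)|/(1+\chi)$ and $\omega_i=\max_j\zeta^i_j$, with the maximum attained at $j_i$. If $\omega_i\le1$, return $y^i$.

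**Step 3:** Let $\tilde y$ be the average of $y^1,\dots,y^i$ with weights proportional to $1/\omega_1,\dots,1/\omega_i$. If $\|z(\tilde y)\|_\infty\le(1+\chi)^2$, return $\tilde y$.

**Step 4:** For each $j$ with $\zeta_j^i>1$, add $\frac12(\nu_j+\lambda_j)((\zeta^i_j)^2-1)$ to $\lambda_j$. Then add $\frac12(\omega_i^2-1)$ to $\lambda_{j_i}$. Increase $i$ by one and go to Step 2.

---

We only use sets of the form $Y=\{y:P^Ty\in\Omega\}$, where $P$ has at most $k+1$ columns. The Hessian of $Q_\lambda$ has the form $A\Theta A^T$. The constrained and unconstrained minimizers differ by a vector in the range of $(A\Theta A^T)^{-1}P$. Each iteration therefore takes one round.

**Lemma 4.4** *Any point $y'$ returned by Algorithm 1 satisfies $y'\in Y$ and $q(y')\in[\frac1{2\kappa},\kappa+\frac14]^n$. Suppose that some $y^*\in Y$ has $\|z(y^*)\|_\infty\le1$ and $\|z(y^*)-z(\hat y)\|_\nu^2\le R$. Then the algorithm returns within*

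$$T(R)=1+\kappa^2(1+R)^{1/3}(1+6\Lambda),\qquad \Lambda=\log\Big(1+\frac{2\kappa^2R}{\min_j\nu_j}\Big),$$

*iterations, and $\|z(y')-z(\hat y)\|_\nu^2\le2\kappa^2R$.*

**Proof.** A returned point lies in $Y$ by convexity, and $\|z(y')\|_\infty\le(1+\chi)^2\le1+\kappa^{-2}$. Since $l\kappa^{-2}\le1/(2\kappa)\le1/4$, the first claim follows.

We next bound the total weight. Let $\mathcal E(\lambda)=\min_YQ_\lambda$, and consider an update from $\lambda$ to $\lambda^+$. Write $z=z(y^i)$, and $z'=z(y)$ for an arbitrary $y\in Y$. Optimality of $y^i$, followed by admissibility, gives

$$Q_\lambda(y)-\mathcal E(\lambda)\ge\sum_j(\nu_j+\lambda_j)(z'_j-z_j)^2\ge\frac12\sum_j(\nu_j+\lambda_j)(z'_j-z_j)^2+\frac12(z'_{j_i}-z_{j_i})^2.$$

If $\zeta=\zeta_j^i>1$, minimizing over $z'_j$ shows that

$$(z_j'-z_j)^2+(\zeta^2-1)(z_j')^2\ge\frac{\zeta^2-1}{\zeta^2}z_j^2=(1+\chi)^2(\zeta^2-1).$$

Applying this to each increment in Step 4 yields

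$$\mathcal E(\lambda^+)\ge\mathcal E(\lambda)+(1+\chi)^2e^T(\lambda^+-\lambda).$$

Since $\mathcal E(0)\ge0$, at all times

$$(1+\chi)^2e^T\lambda\le\mathcal E(\lambda)\le Q_\lambda(y^*)\le R+e^T\lambda.$$

Consequently

$$e^T\lambda\le\frac R{2\chi}=\frac32\kappa^2R,\qquad \mathcal E(\lambda)\le2\kappa^2R.\tag{4.3}$$

Every $y^i$, and hence every average of these points, satisfies the claimed distance bound.

Now suppose that $T$ iterations have been completed without a return. Iteration $i$ multiplies $\nu_j+\lambda_j$ by at least $\max\{1,\zeta_j^i\}$, because $(1+\zeta^2)/2\ge\zeta$. Moreover, $\log\max\{1,\zeta^i_j\}\ge(\zeta_j^i-1)/\omega_i$. By (4.3),

$$\sum_{i=1}^T\frac{\zeta_j^i-1}{\omega_i}\le\Lambda\quad\text{for every }j.$$

With $W=\sum_{i\le T}1/\omega_i$, this gives $\|z(\tilde y)\|_\infty\le(1+\chi)(1+\Lambda/W)$. The test in Step 3 failed, so $W<\Lambda/\chi$.

Put $\omega=2(1+R)^{1/3}$. The number of iterations with $\omega_i\le\omega$ is at most $\omega W\le6\kappa^2(1+R)^{1/3}\Lambda$. Each other iteration raises $e^T\lambda$ by at least $\frac12(\omega^2-1)\ge\frac32(1+R)^{2/3}$. By (4.3), there are at most $\kappa^2(1+R)^{1/3}$ of those. Hence $T\le T(R)-1$. □

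### 4.2 Primal feasibility

Let $(x,y,s)$ be strictly feasible for (2.1), with $x_js_j\ge\pi>0$ for all $j$. Let $y'$ satisfy

$$s':=s(y')\ge s,\qquad \bar s':=\bar s(y')\ge0.$$

Put $H=AXS^{-1}A^T$ and $V=\bar A^TH^{-1}\bar A$. For $\eta\in(0,1)$, consider

$$\min_{\xi>0}\ \frac12\xi^TV\xi+(\bar s')^T\xi-\frac{\eta^2\pi}k\sum_{j=1}^k\log\xi_j.\tag{4.4}$$

Given its solution $\bar x^w$, set $h=H^{-1}\bar A\bar x^w$ and $u=S^{-1}A^Th$, and define

$$x^w=X(e-u),\qquad y^w=y'-h,\qquad s^w=s'+Su,\qquad \bar s^w=\bar s'+V\bar x^w.\tag{4.5}$$

This computation takes one round.

**Lemma 4.5** *Problem (4.4) has a solution, and the point (4.5) is strictly feasible for (3.1) and its dual. Moreover, $\|u\|\le\eta$ and $\bar x_j^w\bar s_j^w=\eta^2\pi/k$ for every $j$.*

**Proof.** Suppose that the first two terms of (4.4) both vanish at some non-zero $\xi\ge0$. Then $\bar A\xi=0$ and $(\bar s')^T\xi=0$. Thus $\xi^T\bar s(\cdot)$ is identically zero, which contradicts (A.2). By compactness, the sum of these terms is at least a positive multiple of $\|\xi\|_1$ when $\xi\ge0$ and $\|\xi\|_1\ge1$. The objective therefore has compact level sets in the open orthant and attains its minimum.

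Stationarity gives $\bar x^w_j\bar s^w_j=\eta^2\pi/k$, so $\bar s^w>0$. Summing over $j$,

$$\pi\|u\|^2\le\sum_jx_js_ju_j^2=h^THh=(\bar x^w)^TV\bar x^w=\eta^2\pi-(\bar s')^T\bar x^w\le\eta^2\pi.\tag{4.6}$$

Hence $\|u\|\le\eta<1$, and $x^w,s^w>0$. Finally, $AXu=Hh=\bar A\bar x^w$ gives primal feasibility. The identities $Su=A^Th$ and $V\bar x^w=\bar A^Th$ give dual feasibility. □

### 4.3 Centrality

**Lemma 4.6** *With $p_j=s'_j/s_j\ge1$, the point (4.5) satisfies*

$$1-\eta^2\le\frac{x_j^ws_j^w}{x_js_j}\le\min\Big\{\frac{(1+p_j)^2}4,\ 2p_j\Big\}.$$

*Its duality gap equals $x^Ts'+(\bar x^w)^T\bar s(y)$.*

**Proof.** The ratio equals $(1-u_j)(p_j+u_j)$, which is at least $1-u_j^2$. The two factors sum to $1+p_j$, which gives the first upper bound. The ratio is at most $p_j$ if $u_j\ge0$, and at most $2p_j$ otherwise.

Expanding the ratio as $p_j-u_j(p_j-1)-u_j^2$ and using (4.6), we get

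$$(x^w)^Ts^w=x^Ts'-(Xu)^T(s'-s)-(\bar x^w)^TV\bar x^w.$$

Here

$$(Xu)^T(s'-s)=(AXu)^T(y-y')=(\bar x^w)^T(\bar s'-\bar s(y)).$$

Adding $(\bar x^w)^T\bar s^w=(\bar x^w)^T\bar s'+(\bar x^w)^TV\bar x^w$ proves the formula for the gap. □

Our first theorem places no restriction on the size of the violations.

**Theorem 4.7** *Assume (A.1) and $r\le0$, and let a vector $d$ satisfying (4.1) be given. Define $\theta$ and $\beta$ by (4.2). One round, using the matrix $AX^0(S^0)^{-1}A^T$ of the stored iterate, produces a point of*

$$\overline{\mathcal N}_s\Big(\gamma,\ \frac1{k+1},\ \min\Big\{\frac{(1+\beta)^2}4,\ 2\beta\Big\}\Big)$$

*with duality gap at most $n\mu_0+\theta b^Td$.*

**Proof.** Apply Lemmas 4.5 and 4.6 at $(x^0,y^0,s^0)$, with $y'$ from Lemma 4.3, $\pi=\gamma\mu_0$ and $\eta^2=k/(k+1)$. Then $1-\eta^2=\eta^2/k=1/(k+1)$ and $p_j\le\beta$, which gives the bounds on the products. The gap equals $n\mu_0+\theta b^Td+r^T\bar x^w$, and the last term is non-positive. □

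**Corollary 4.8** *Under (A.1) and (3.2), the choice $d=e$ gives a point of $\overline{\mathcal N}_s(\gamma,\frac1{k+1},\frac94)$ with gap at most $(n+\sqrt{\gamma n})\mu_0$. The factor $\delta_l$ in (3.3) is always smaller than $1/(k+1)$. Moreover, (3.2) forces depth at most $2$ and $\rho\le1$.*

**Proof.** Since $\bar A_j^Te\ge\bar A_{\min}$, we have $\theta\le\gamma\mu_0/(\sqrt m\,U\sigma_{\max})$. Let $v=q(y')-e=\theta(S^0)^{-1}A^Te$. As $x_j^0/s_j^0\le U^2/(\gamma\mu_0)$,

$$\sum_jx^0_js^0_jv_j^2\le\frac{\theta^2U^2}{\gamma\mu_0}\|A^Te\|^2\le\gamma\mu_0.$$

Thus $\|v\|\le1$. This gives $\beta\le2$, depth at most $2$ and $\rho\le1$. By Cauchy–Schwarz, $\theta b^Te=\sum_jx_j^0s_j^0v_j\le\sqrt{\gamma n}\,\mu_0$. Theorem 4.7 now gives the first claim.

Finally, $\sqrt k\,\bar A_{\min}\le\|\bar A^Te\|\le\sqrt m\,\sigma_{\max}$. Hence $\mathcal C\le\gamma/(kU^2)<1/k$, and $\delta_l\le\mathcal C/(\mathcal C+1)<1/(k+1)$. □

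We now drop all sign conditions.

**Theorem 4.9** *Assume (A.1) and (A.2), and suppose that the cuts have depth at most a given $\kappa\ge2$. In $O(\kappa^2m^{1/3}\log(\kappa n))$ rounds one can compute a point of*

$$\overline{\mathcal N}_s\Big(\gamma,\ \frac1{8\kappa k},\ \kappa+1\Big)$$

*with duality gap at most $(\kappa+1)n\mu_0$. It satisfies $x^w_j/x^0_j\in[\frac12,\frac32]$ and $s_j^w/s_j^0\in[\frac1{4\kappa},2\kappa]$ for every old index $j$. The constant in the bound on the rounds is absolute.*

**Proof.** Run Algorithm 1 with

$$Y=\{y:\bar s(y)\ge0\},\qquad \hat y=y^0,\qquad \nu=\tau+\frac mne.$$

We have $\|z(y^0)\|_\infty\le1$ and $e^T\nu\le3m$. Lemma 4.4 therefore applies with $R=12m$. Within the stated number of rounds it gives $y'\in Y$ with $q(y')\in[\frac1{2\kappa},\kappa+\frac14]^n$.

Apply Lemmas 4.5 and 4.6 at the point $(x^0,y',s(y'))$, with $\pi=\gamma\mu_0/(2\kappa)$ and $\eta=1/2$. Here $p_j=1$. The old products become $x_j^0s_j^0\,q_j(y')(1-u_j^2)$, and the new ones equal $\gamma\mu_0/(8\kappa k)$. All of them lie in the required interval. Their sum is at most $(\kappa+\frac14)n\mu_0+\mu_0/16\le(\kappa+1)n\mu_0$. The bounds on $x^w$ and $s^w$ follow from $|u_j|\le1/2$. □

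The depth need not be known in advance. If Algorithm 1 has not returned after $T(12m)$ iterations, the depth exceeds $\kappa$. One can then increase $\kappa$ or try an earlier stored iterate.

### 4.4 Algorithm

We finally remove the loss of centrality, under a stronger hypothesis. Suppose that (3.1) and its dual are strictly feasible. Let $w_j=x_j^0s_j^0/\mu_0$ for old indices and $w_j=1$ for new ones. The *target* $(x^*,\bar x^*,y^*)$ is the weighted centre of (3.1) with products $\mu_0w_j$. It preserves every old product and has gap $(n+k)\mu_0$.

A sum marked "all" runs over the $n+k$ indices, with $x_j,s_j$ standing for old and new variables alike. Define

$$f(q)=\sum_{j=1}^nw_j\psi(q_j),\qquad \phi(y)=-\sum_{j=1}^k\log\bar s_j(y),\qquad F(y)=f(q(y))+\phi(y),$$

where $\phi=+\infty$ unless $\bar s(y)>0$. We linearize only the old terms:

$$L_y(y')=\nabla f(q(y))^T(q(y')-q(y))+\phi(y')-\phi(y).$$

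The level sets of $L_y$ are closed and convex, and they depend on $y'$ through $k+1$ linear functionals. Keeping $\phi$ exact is what frees us from estimating the new slacks. Set

$$a=\frac\gamma{16\kappa^2},\qquad G=\frac{146\kappa^4}a,\qquad \alpha=\frac a{2G}.$$

---

**Algorithm 2** Warmstart with recovery of the neighbourhood

**Step 1:** Input $\kappa\ge2$, $\varepsilon\in(0,\frac12]$ and a variant, I or II. Compute the point of Theorem 4.9, using $\nu=e$ instead in variant I. Let $(x,y,s)$ be this point, and set
$$\Delta=\Delta_0:=1+\sum_{\rm all}w_j\psi\Big(\frac{x_js_j}{\mu_0w_j}\Big).$$

**Step 2:** If $\Delta\le\gamma\varepsilon^2/4$, go to Step 5.

**Step 3:** Run Algorithm 1 for at most $T(R)$ iterations, with $\hat y=y$, $Y=\{y':L_y(y')\le-\Delta/2\}$ and
$$(\nu,R)=\Big(e,\ \frac{4\Delta}a\Big)\ \text{ in variant I},\qquad (\nu,R)=\Big(\tau+\frac{ma}{4\Delta}e,\ 73m\Big)\ \text{ in variant II}.$$

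**Step 4:** If a point $y'$ with $\|q(y')-q(y)\|^2\le G\Delta$ is returned, replace $y$ by $y+\alpha(y'-y)$. Otherwise, including when $Y$ is empty, halve $\Delta$. Go to Step 2.

**Step 5:** Return $y$, its slacks, and the primal vector that minimizes $\sum_{\rm all}w_j\big(\frac{x_js_j}{\mu_0w_j}-1\big)^2$ subject to the equations of (3.1).

---

**Theorem 4.10** *Assume (A.1) and that (3.1) and its dual are strictly feasible. Suppose that the target satisfies $q(y^*)\in[1/\kappa,\kappa]^n$. Then Algorithm 2 returns a point of $\overline{\mathcal N}_s(\gamma,1-\varepsilon,1+\varepsilon)$ whose products are within a factor $1\pm\varepsilon$ of those of the target. Its gap is at most $(1+\varepsilon)(n+k)\mu_0$. The number of rounds is*

$$O\Big((k+\rho^2)^{1/3}\log^2(2+k+\rho)+\log\frac1\varepsilon\Big)\quad\text{in variant I},$$

$$O\Big(m^{1/3}\log^2\frac{n+k}\varepsilon\Big)\quad\text{in variant II},$$

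*with constants depending only on $\kappa$ and $\gamma$.*

**Proof.** The target shows that the hypotheses of Theorem 4.9 hold, so Step 1 is well defined.

*The barrier excess.* Since $\sum_{j\le n}w_jq_j(y)=(c^Tx^0-b^Ty)/\mu_0$, the function $F$ equals $-b^Ty/\mu_0-\sum_{\rm all}w_j\log s_j$ up to a constant. Primal feasibility of the target gives $\sum_{\rm all}w_j(s_j/s_j^*-1)=b^T(y^*-y)/\mu_0$. Therefore

$$F(y)-F(y^*)=\sum_{\rm all}w_j\psi(s_j/s_j^*).\tag{4.7}$$

In particular, $y^*$ minimizes $F$. By (2.2) and orthogonality, every strictly feasible point satisfies

$$\sum_{\rm all}w_j\psi\Big(\frac{x_js_j}{\mu_0w_j}\Big)=\sum_{\rm all}w_j\psi(x_j/x_j^*)+\sum_{\rm all}w_j\psi(s_j/s_j^*).$$

Hence the following invariant holds after Step 1:

$$q(y)\in\mathcal B:=\Big[\frac1{4\kappa},2\kappa\Big]^n,\qquad \bar s(y)>0,\qquad F(y)-F(y^*)\le\Delta.\tag{4.8}$$

*Steps 3 and 4 preserve (4.8).* On $\mathcal B$ we have $aI\preceq\nabla^2f\preceq a^{-1}I$. Since $\nabla F(y^*)=0$ and $\phi$ is convex, $\|q(y)-q(y^*)\|^2\le2\Delta/a$. Using $l\ge3\kappa/8\ge3/4$, we obtain

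$$\|z(y)-z(y^*)\|^2\le4\Delta/a,\qquad \|z(y)-z(y^*)\|_\infty\le6.$$

In both variants, therefore,

$$\|z(y)-z(y^*)\|_\nu^2\le R,\qquad R/\min_j\nu_j\le292\Delta/a.$$

If $y^*\in Y$, Lemma 4.4 returns a point $y'$ with

$$\|q(y')-q(y)\|^2\le l^2\cdot\frac{2\kappa^2R}{\min_j\nu_j}\le G\Delta.$$

So $\Delta$ is halved only when $y^*\notin Y$. In that case convexity gives $F(y)-F(y^*)\le-L_y(y^*)<\Delta/2$, and (4.8) is preserved.

If $y$ is moved instead, then $q(y')\in\mathcal B$ and $\bar s(y')>0$. Convexity of $\phi$ and the Hessian bound give

$$F(y+\alpha(y'-y))-F(y)\le\alpha L_y(y')+\frac{\alpha^2}{2a}G\Delta\le-\frac{\alpha\Delta}4.$$

Again (4.8) is preserved. Moreover, each value of $\Delta$ is used for at most $1+4/\alpha=O(1)$ calls of Algorithm 1.

*The output.* At Step 5, (4.7) and $w_j\ge\gamma$ give $\psi(s_j/s_j^*)\le1/16$. By (2.2), $|s_j/s_j^*-1|\le1$, and then

$$\sum_{\rm all}w_j(s_j/s_j^*-1)^2\le4\Delta\le\gamma\varepsilon^2.$$

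The left side is the value of the least-squares objective at the primal part of the target. The minimizer thus satisfies $|x_js_j/(\mu_0w_j)-1|\le\varepsilon$ for every $j$. This proves positivity and the bounds on the products and the gap. The normal matrix of Step 5 is a rank-$k$ modification of a matrix $A\Theta A^T$, so this step takes one round.

*Cost of variant II.* The products after Step 1 give $\Delta_0=O(n+k\log(k+1))$. There are $O(\log((n+k)/\varepsilon))$ values of $\Delta$, and each call takes $O(m^{1/3}\log(2+\Delta_0))$ rounds. Step 1 is covered by Theorem 4.9.

*Cost of variant I.* Put $q^*=q(y^*)$ and $E=\|q^*-e\|^2$. Let $y^\rho$ attain the Dikin distance. Since $A(x^*-x^0)=-\bar A\bar x^*$, every $y$ satisfies

$$-(x^*-x^0)^T(s(y)-s^0)=(\bar x^*)^T(\bar s(y)-r).$$

Subtract this identity at $y^\rho$ from the same identity at $y^*$. Use $x_j^*=x_j^0/q_j^*$, $(\bar x^*)^T\bar s(y^*)=k\mu_0$ and $\bar s(y^\rho)\ge0$. The result is

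$$\frac\gamma\kappa E\le\sum_{j\le n}w_j\frac{(q_j^*-1)^2}{q_j^*}\le k+\sum_{j\le n}w_j\frac{q^*_j-1}{q_j^*}\big(q_j(y^\rho)-1\big)\le k+\frac\kappa\gamma\rho\sqrt E.$$

Hence $E=O(k+\rho^2)$.

Lemma 4.4, with $R=E/l^2$, shows that Step 1 takes $O((1+E)^{1/3}\log(2+E))$ rounds and that its restored dual point has $\|q(y')-e\|^2=O(E)$. The old ratios $x_js_j/(\mu_0w_j)=q_j(y')(1-u_j^2)$ lie in $[\frac3{8\kappa},\kappa+\frac14]$, where $\psi(t)=O((t-1)^2)$. They contribute $O(1+E)$ to $\Delta_0$. Each new ratio contributes at most $\log(8\kappa k/\gamma)$. Thus

$$\Delta_0=O(\rho^2+k\log(k+1)).$$

A given value of $\Delta$ costs $O((1+\Delta)^{1/3}\log(2+\Delta))$ rounds. Summing over the halvings gives $O(\Delta_0^{1/3}\log(2+\Delta_0)+\log(1/\varepsilon))$, which implies the stated bound. □

For central cuts we have $\rho=0$, and variant I needs about $k^{1/3}$ rounds. Unlike the $O(k\log(k+1))$ bound of [10], this requires the hypothesis on $q(y^*)$.

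## 5 Worst-case examples

Both examples have non-negative data. The first shows that the bounds of Theorem 4.7 cannot be improved by much without large changes to the old variables.

**Proposition 5.1** *For all $k\ge1$, $\gamma\in(0,1)$ and $t>0$, there is an instance with $r=-te$ on which every strictly feasible point of (3.1) has the following properties, for any $\kappa>1$.*

*(a) If $s^w\le\kappa s^0$, some product is smaller than $(\kappa-1)\gamma\mu_0/k$.*

*(b) If $x^w\ge x^0/\kappa$, some product, and hence the gap, exceeds $t/\kappa$.*

**Proof.** Take $A=I_2$, $b=x^0=y^0=e$, $s^0=(\gamma,2-\gamma)^T$ and $c=e+s^0$. Then $\mu_0=1$ and (A.1) holds. Append $k$ copies of the column $(1,0)^T$ with cost $1-t$. Every strictly feasible point has $\sum_j\bar x^w_j<1$ and $\bar s^w_j=s^w_1-\gamma-t>0$. In case (a), some $\bar x^w_j$ is below $1/k$, while $\bar s^w_j<(\kappa-1)\gamma$. In case (b), $x_1^ws_1^w>t/\kappa$. □

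For small $t$ this instance satisfies (3.2), and the step of Theorem 4.7 has $s^w\le(\beta+\eta)s^0\le2s^0$. Among warmstarts that at most double the slacks on it, the factor $1/(k+1)$ therefore cannot be raised to $1/k$.

The second example separates Theorem 4.10 from short-step methods.

**Proposition 5.2** *For every $m$ there is an instance with $n=m$, $k=1$ and $\rho=5\sqrt m$ that satisfies the hypotheses of Theorem 4.10 with $\kappa=8$. Consider any method that starts from $s^0$, keeps the old slacks positive and takes steps with $\|S^{-1}\Delta s\|\le C$. It needs at least $(\log2)\sqrt m/C$ steps to reach a feasible point whose products are within a factor $1\pm\frac12$ of those of the target.*

**Proof.** Take $A=I_m$, $b=x^0=s^0=e$ and $c=7e$. Append the column $e$ with cost $m$. Then $\bar s=e^Ts-6m$, so $\rho=5\sqrt m$.

Every feasible point has $x_j=1-\bar x$ for all old $j$. The target therefore has $s^*=te$, where $t>6$ and $m(t-6)(1-1/t)=1$. This gives $t<8$.

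At a feasible point with products in $[\frac12,\frac32]$, the old slacks differ from each other by a factor of at most $3$. Their mean exceeds $6$, so each exceeds $2$. Thus $\sum_j\log s_j$ must rise from $0$ to more than $m\log2$. One step raises it by at most $e^TS^{-1}\Delta s\le C\sqrt m$. □

## 6 Conclusions

For non-negative matrices, and more generally under (4.1), a one-step warmstart exists for violated cuts of any depth. Its lower centrality factor is $1/(k+1)$, and under the hypotheses of [12] it improves each bound proved there. For arbitrary matrices, cuts of bounded depth are absorbed in about $m^{1/3}$ rounds. If the slacks of the target are within a bounded factor of the stored ones, the same order of work, up to logarithms, recovers the original neighbourhood to any fixed accuracy.

Our bounds count rounds rather than arithmetic operations, and we report no computational experiments. We do not know whether the exponent $1/3$ is optimal. We also do not know whether the hypothesis on the target in Theorem 4.10 can be replaced by bounded depth alone.
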